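# Active Hypothesis Testing: Chernoff-Stein with Countably Many Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of verifying one hypothesis against countably many alternatives in a fixed number of experiments is considered. The experiments form a compact set, the observation laws depend continuously on the experiment, the observation alphabet is finite, and the log-likelihood ratios are bounded. In finite models, the optimal misclassification probability decays at the max-min Kullback-Leibler rate $D^*$. This formula is shown to hold for a model and all of its sub-models if and only if either the prior has finite Rényi entropy of every positive order, or the experiments shatter no infinite set of alternatives. For every prior, the best rate that can be guaranteed from $D^*$ and the likelihood-ratio bound, over all finite alphabets, is determined exactly. It is a Rényi divergence whose order is set by the tail of the prior. For power-law priors, a model with binary observations is solved exactly, with and without adaptivity.

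## I. Introduction

An agent who wishes to certify that a system is in its nominal state must gather evidence against every other state, and different states may call for different experiments. Kartik, Nayyar and Mitra [1] studied this task with a fixed horizon and the option of an inconclusive answer. The core of their analysis is an active Chernoff-Stein lemma. With finitely many hypotheses and experiments, the prior-averaged probability of a false certification decays at rate $D^*$, the value of a zero-sum game between experiments and alternatives. This rate does not depend on the prior, and an open-loop strategy attains it.

We determine how far that result extends when the list of alternatives is infinite. The game still has a value, and the converse of [1] still holds. However, the achievability bound [1, Lemma 7] loses $2B\sqrt{N^{-1}\log(M/\epsilon_N)}$, where $M$ is the number of hypotheses. The question is whether this dependence on $M$ reflects a real obstruction.

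A simple example shows that it can. Suppose that the agent must verify that an unknown integer $j\ge 0$ is zero, using noisy parity checks of its binary digits. A random check exposes any given $j\neq0$ with probability $1/2$, so $D^*$ tends to infinity as the noise vanishes. Yet any $N$ checks are all satisfied by some $0<j<2^{N+1}$. Under a prior proportional to $j^{-2}$, the rate therefore cannot exceed $2\log 2$. This example combines a heavy-tailed prior with a very rich set of experiments.

We make three contributions, all under the assumptions of Sections II and III.

1. We show that these two features are exactly what causes failure. If either is absent, the rate is $D^*$. If both are present, then some sub-model falls short of its own $D^*$ along an infinite sequence of horizons, whatever the strategy.
2. For every prior, we find the exact worst-case rate over all models with a given lower bound on $D^*$ and a given likelihood-ratio bound.
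3. For power-law priors, we construct a model with binary observations and compute its optimal adaptive and open-loop rates.

Sections I-A and I-B cover earlier work and notation. Section II sets up the problem, Section III states the results, and Section IV proves them. Section V discusses strategies, and Section VI concludes.

### A. Prior Work

The game defining $D^*$ is due to Chernoff [4]. His sequential theory was extended to infinite parameter sets under regularity conditions in [5], [6], and to controlled sensing in [7]. The formulation of [1] was developed further in [2], [3], for finitely many hypotheses and experiments.

With a single experiment on a finite alphabet, Hoeffding's test [8] handles any set of alternatives without loss of rate. The closest precedent for our lower bounds is the example of Mosonyi, Szilágyi and Weiner [9]. It has a single experiment with observations in $[0,1]$ and a prior on countably many alternatives, and its Stein exponent is below the worst pairwise exponent. Degenne and Serré [10] treat sequential testing with finitely many experiments and general observation spaces. They show that the classical constant is correct on finite alphabets, that it can fail on countable alphabets, and that adaptive sampling does not beat fixed block designs. Adaptivity also leaves the Stein exponent unchanged for two simple hypotheses [11], although it can help when both hypotheses are composite [12]. In our setting the alphabet is finite and the hypothesis being verified is simple. We characterize when a loss occurs and determine its worst-case size for each prior.

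Several tools are borrowed. The fractional-moment bound behind Theorem 2 is a standard Chernoff argument, also used in [2], [3]. Our counting of alternatives follows the random energy model [16], and is made uniform over strategies by a union bound of the kind used in soft covering [17]. The dichotomy uses theorems of Rosenthal [13] and van Handel [14], and a localization argument modeled on that of Kerr and Li [15].

### B. Notation

Logarithms are natural, $[k]=\{1,\dots,k\}$, and $Y_{1:N}=(Y_1,\dots,Y_N)$. The set of Borel probability measures on $\mathcal U$ is $\Delta\mathcal U$. We write $\mathbb P_j$ and $\mathbb E_j$ for probability and expectation under hypothesis $j$, leaving the strategy implicit. The Kullback-Leibler divergence is $D(p\|q)=\sum_yp(y)\log(p(y)/q(y))$.

## II. Problem Formulation

The true hypothesis $H$ lies in $\{0,1,2,\dots\}$, and hypothesis $0$ is to be verified. The *prior* on the alternatives is
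$$\rho(j)=\mathbb P[H=j\mid H\ne0]>0,\qquad j\ge1 .$$

A *model* consists of a non-empty compact metric space $\mathcal U$ of experiments, a finite alphabet $\mathcal Y$, and distributions $p_j^u$ on $\mathcal Y$. Each $p_j^u(y)$ is positive and continuous in $u$.

At time $n\le N$, the agent selects $U_n\in\mathcal U$ by a possibly randomized rule based on $(U_{1:n-1},Y_{1:n-1})$. Given the past, $U_n$ and $H$, the observation $Y_n$ has law $p_H^{U_n}$. A strategy is *open-loop* if $U_{1:N}$ is drawn before any observation is made. At the end, the agent announces $\hat H_N\in\{0,\varnothing\}$, where $\varnothing$ means inconclusive. Let
$$\psi_N=\mathbb P_0[\hat H_N\neq0],\qquad \phi_N=\sum_{j\ge1}\rho(j)\,\mathbb P_j[\hat H_N=0].$$
We study Problem (P2) of [1]:
$$\phi_N^*=\inf\{\phi_N:\ \psi_N\le\epsilon_N\},$$
where the infimum is over all experiment selection and inference strategies. Its lower and upper rates are
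$$E_-=\liminf_{N\to\infty}-\tfrac1N\log\phi^*_N,\qquad E_+=\limsup_{N\to\infty}-\tfrac1N\log\phi^*_N .$$

## III. Main Results

The following two assumptions are in force throughout.

**Assumption 1** (Bounded ratios). There is a $B>0$ such that $|\log(p_j^u(y)/p_0^u(y))|\le B$ for all $j,u,y$. We then say that the model *has bound $B$*.

**Assumption 2.** We have $0<\epsilon_N<1$, $\epsilon_N\to0$ and $N^{-1}\log\epsilon_N\to0$.

**Remark 1.** As in the treatment of this problem in [2], we do not require every experiment to separate every pair of hypotheses. The symmetric Problem (P1) of [1] is infeasible with infinitely many hypotheses, because Assumption 1 gives $\sum_i\mathbb P_i[\hat H_N=i]\le e^{NB}$.

Let $D_j(u)=D(p_0^u\|p_j^u)$ and
$$D^*=\max_{\alpha\in\Delta\mathcal U}\ \inf_{j\ge1}\int D_j\,d\alpha=\inf_\beta\ \max_{u\in\mathcal U}\sum_j\beta(j)D_j(u),\tag{1}$$
where $\beta$ ranges over finitely supported distributions on the alternatives. Since $\Delta\mathcal U$ is weakly compact, a maximizer $\alpha^*$ exists, and the equality follows from Sion's minimax theorem.

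**Definition 1** (Tail index). Let $\Sigma_t=\sum_j\rho(j)^t$. The *tail index* of the prior is
$$s=\inf\{t>0:\Sigma_t<\infty\}\in[0,1].$$
The *levels* of the prior are the finite sets $F_m=\{j:e^{-m}<\rho(j)\le e^{-m+1}\}$, $m\geq1$. By the root test, $s=\limsup_m m^{-1}\log|F_m|$. The prior is *regular* if this is a limit.

Thus $s=0$ exactly when $\rho$ has finite Rényi entropy of every positive order, as geometric priors do. For $0<s<1$, the power law $\rho(j)\propto j^{-1/s}$ is regular with index $s$. The prior $\rho(j)\propto 1/(j\log^2(j+1))$ is regular with index $1$.

**Definition 2** (Extremal pair). For $0<\pi<e^B/(1+e^B)$, let $T_\pi$ equal $e^{-B}$ with probability $\pi$, and equal $\tau_\pi=(1-\pi e^{-B})/(1-\pi)\in(1,e^B)$ otherwise. Then $\mathbb ET_\pi=1$, and $-\mathbb E\log T_\pi$ is the divergence of $\mathrm{Ber}(\pi)$ from $\mathrm{Ber}(\pi e^{-B})$. This divergence is convex in $\pi$ and increases from $0$ to $B\tanh(B/2)$. For $0<D<B\tanh(B/2)$, choose $\pi$ so that $-\mathbb E\log T_\pi=D$, and set
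$$G_0(D,B)=D,\qquad G_t(D,B)=-\frac1t\log\mathbb ET_\pi^t\quad(0<t\le1).$$

The quantity $G_t$ is the Rényi divergence of order $1-t$ between the two Bernoulli laws. It is continuous in $(t,D)$, is strictly less than $D$ for $t>0$, and vanishes at $t=1$.

**Theorem 1** (Lower bound). *Let the prior have index $s>0$, and let $B>0$, $0<D<B\tanh(B/2)$ and $\delta>0$. There is a model with bound $B$ and $D^*\ge D$ such that*
$$\phi_N^*\ge\exp\big(-N(G_s(D,B)+\delta)\big)$$
*for infinitely many $N$. If the prior is regular, this holds for all large $N$.*

**Theorem 2** (Upper bound). *Let $0<D<B\tanh(B/2)$. In every model with bound $B$ and $D^*\ge D$, for all $N\geq 1$ and $t\in(s,1)$,*
$$\phi_N^*\le(\Sigma_t/\epsilon_N)^{1/t}\exp\big(-NG_t(D,B)\big).$$
*For every $s\in[0,1]$, such a model has $E_-\ge G_s(D,B)$.*

Together, the two theorems show that for every prior
$$\inf\{E_-:\text{ the model has bound }B\text{ and }D^*\ge D\}=G_s(D,B).\tag{2}$$
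When $s=0$, the infimum is attained by a single experiment in which every alternative gives the Bernoulli pair. The infimum in (2) ranges over all finite alphabets: the alphabet in Theorem 1 depends on $\delta$, though not on $N$.

We next identify the models that are vulnerable to a heavy-tailed prior.

**Definition 3** (Shattering and sub-models). A model is *shattered at levels $a<b$* if there is an infinite set $J$ of alternatives with the following property. For all disjoint finite sets $J_1,J_2\subset J$, some experiment $u$ satisfies
$$D_j(u)\le a\ \ (j\in J_1),\qquad D_j(u)\ge b\ \ (j\in J_2).$$
It is *unshattered* if there are no such $a<b$.

A *sub-model* keeps hypothesis $0$, a non-empty closed set of experiments, and a subsequence $j_1<j_2<\cdots$ of the alternatives. Alternative $j_k$ receives prior mass $\rho(k)$. Each sub-model has its own $D^*$, $E_-$ and $E_+$.

**Theorem 3** (Dichotomy). *Fix a model and a prior with index $s$.*

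*a) If $s=0$ or the model is unshattered, then every sub-model satisfies $E_-=E_+=D^*$.*

*b) If $s>0$ and the model is shattered at levels $a<b$, then for every $\delta>0$ some sub-model satisfies*
$$E_-\le D^*-\frac1s\log\cosh\frac{s(b-a)}2+\delta .$$
*If the prior is regular, $E_-$ may be replaced by $E_+$.*

**Remark 2.** Part b) has to be stated for sub-models. Adding one sufficiently informative experiment, under which all alternatives share the same law, restores the rate $D^*$ without removing the shattering.

**Remark 3.** In a shattered model, compactness of $\mathcal U$ realizes every infinite pattern on $J$. Hence $(D_j)_{j\in J}$ has no pointwise convergent subsequence. It follows that a model is unshattered if $\mathcal U$ is countable, if the $D_j$ are equicontinuous, or if $\mathcal U$ is an interval and the $D_j$ have uniformly bounded variation. The parity model of Section I is shattered, with $J$ the powers of two.

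**Theorem 4** (An exactly solvable model). *Let the prior be regular with index $s>0$. Let $0<\eta<1$ and $\lambda=\log\frac{1+\eta}{1-\eta}$. There is a model with $\mathcal Y=\{-1,1\}$, in which every observation law has mean $\eta$ or $-\eta$, such that $D^*=\eta\lambda/2$ and*
$$E_-=E_+=D^*-\frac\eta s\log\cosh\frac{s\lambda}2 .\tag{3}$$
*If only open-loop strategies are allowed in this model, then*
$$E_-=E_+=D^*-\frac1s\log\cosh\frac{s\lambda}2 .\tag{4}$$

## IV. Proof of Main Results

### A. Supporting Lemmas

Define
$$L_{j,n}=\prod_{k=1}^n\frac{p_j^{U_k}(Y_k)}{p_0^{U_k}(Y_k)},\qquad Z_n=\sum_{j\geq1}\rho(j)L_{j,n}.$$
In the language of [1], $-\log Z_N$ is the increase in confidence on hypothesis $0$. The first lemma collects standard facts; compare [1, Lemmas 3 and 4].

**Lemma 1.**

a) Suppose that the decision is determined at a stopping time $\sigma\le N$, and that $\hat H_N=0$ only if $Z_\sigma\le e^{-\theta}$. Then $\phi_N\le e^{-\theta}$.

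b) If $\psi_N\le\epsilon_N$, then $\phi_N\ge e^{-\theta}\big(\mathbb P_0[Z_N\ge e^{-\theta}]-\epsilon_N\big)$ for every $\theta$.

c) We have $0\le E_-\le E_+\le D^*$.

*Proof.* Under $\mathbb P_0$, $Z_n$ is a martingale and $\phi_N=\mathbb E_0[Z_N\mathbf 1\{\hat H_N=0\}]$. This gives a) and b).

For c), the first inequality holds because $\phi_N^*\le1$. For finitely supported $\beta$,
$$\log Z_N\ge\sum_j\beta(j)\log\rho(j)+\sum_j\beta(j)\log L_{j,N}.$$
The increments of the last sum are bounded by $B$ and have conditional mean at least $-d_\beta$, where $d_\beta=\max_u\sum_j\beta(j)D_j(u)$. By Chebyshev's inequality, for every $\delta>0$ we have $\mathbb P_0[\log Z_N\ge-N(d_\beta+\delta)]\to1$, uniformly over strategies. Now apply b) and (1). ∎

**Lemma 2.** Let $0<D<B\tanh(B/2)$. Let $T\ge e^{-B}$ be a random variable with $\mathbb ET=1$ and $-\mathbb E\log T\ge D$. Then $\mathbb ET^t\le e^{-tG_t(D,B)}$ for $0<t<1$.

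*Proof.* Take $\pi$ as in Definition 2, and put $\tau=\tau_\pi$ and $z_0=e^{-B}/\tau<1$. Define
$$\Phi(z)=1-t+tz-z^t,\qquad\Psi(z)=z-1-\log z,\qquad\kappa=\Phi(z_0)/\Psi(z_0)>0 .$$
The function $r=\Phi-\kappa\Psi$ satisfies $r(z_0)=r(1)=r'(1)=0$. Two applications of Rolle's theorem give $z_1\in(z_0,1)$ with $r''(z_1)=0$.

Since $r''(z)=z^{-2}(t(1-t)z^t-\kappa)$, the function $r$ is concave on $[z_0,z_1]$ and convex on $[z_1,\infty)$. On the second interval it lies above its tangent at $1$, so it is non-negative. On the first interval it is non-negative at both endpoints, and hence throughout. Therefore
$$\mathbb E\Phi(T/\tau)\ge\kappa\,\mathbb E\Psi(T/\tau)\ge\kappa\,\mathbb E\Psi(T_\pi/\tau)=\mathbb E\Phi(T_\pi/\tau).$$
The middle step uses the two moment conditions, and the last uses $T_\pi/\tau\in\{z_0,1\}$. Because $\mathbb ET=\mathbb ET_\pi$, this says that $\mathbb ET^t\le\mathbb ET_\pi^t$. ∎

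We also use two published theorems. A sequence of pairs $(A_j,A_j')$ of disjoint subsets of a set is *independent* if
$$\bigcap_{j\in J_1}A_j\cap\bigcap_{j\in J_2}A_j'\neq\emptyset$$
for all disjoint finite index sets $J_1,J_2$. It is *convergent* if no point belongs both to infinitely many $A_j$ and to infinitely many $A_j'$.

**Fact 1** (Rosenthal [13]). Every sequence of pairs of disjoint subsets of a set has a convergent subsequence or an independent subsequence.

**Fact 2** (van Handel [14]). Let $\mathcal F$ be a countable, uniformly bounded family of Borel functions on a compact metric space. Suppose that $\mathcal F$ is totally bounded in $L^1(\mu)$ for every probability measure $\mu$. Then, for every $\mu$ and independent samples $X_i\sim\mu$,
$$\sup_{f\in\mathcal F}\Big|\frac1k\sum_{i=1}^kf(X_i)-\int f\,d\mu\Big|\to0\quad\text{almost surely.}$$

### B. Coded Models

All of our lower bounds come from one construction. In this subsection the prior has index $s>0$. Fix distributions $p,q_1,\dots,q_Q$ of full support on $\mathcal Y$, with $|\log(q_k/p)|\le B$. Repetitions among them are allowed.

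Let $V_m=Qm^5$. To each alternative $j\in F_m$ we assign a word $c_j\in[Q]^{V_m}$ that is *balanced*, meaning that each symbol occurs exactly $m^5$ times. The set of experiments is the compact metrizable space $\mathcal W=\prod_m[V_m]$. We call $w(m)$ the *label* of $w\in\mathcal W$ at level $m$. For $j\in F_m$, set
$$\iota_j(w)=c_j(w(m)),\qquad p_0^w=p,\qquad p_j^w=q_{\iota_j(w)} .$$
These laws are continuous in $w$, and the model has bound $B$.

Given a level $m$, labels $v_{1:N}\in[V_m]^N$ and observations $y_{1:N}$, define
$$\ell(c)=\sum_{n=1}^N\log\frac{q_{c(v_n)}(y_n)}{p(y_n)},\qquad c\in[Q]^{V_m}.$$
When $v_n$ is the level-$m$ label of the $n$th experiment, we have $\log L_{j,N}=\ell(c_j)$ for $j\in F_m$. Let $\Theta$ be uniform on $[Q]^{V_m}$, and put
$$\Lambda(t)=\log\mathbb E\,e^{t\ell(\Theta)}=\sum_{v}\log\Bigg[\frac1Q\sum_{k=1}^Q\ \prod_{n:v_n=v}\Big(\frac{q_k(y_n)}{p(y_n)}\Big)^t\Bigg].\tag{5}$$

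We first choose the words so that, on every possible record of labels and observations, they behave like independent copies of $\Theta$.

**Lemma 3.** The balanced words can be chosen so that the following statements hold for all large $m$.

a) For every $N\le m^2$, every $(v_{1:N},y_{1:N})$ and every real $z$,
$$\#\{j\in F_m:\ell(c_j)\ge z\}\ \ge\ \tfrac14|F_m|\,\mathbb P[\ell(\Theta)\ge z]-m^3 .$$

b) If $|F_m|\ge m^3$, then for all $v$ and $k$, the fraction of $j\in F_m$ with $c_j(v)=k$ is within $1/m$ of $1/Q$.

*Proof.* Draw the words independently and uniformly among balanced words. For $m\ge2$, any prescribed pattern on $n\le m^2$ distinct positions has probability at least
$$\Big(\frac{m^5-m^2}{Qm^5}\Big)^n\ge\frac12\,Q^{-n}.$$
So the count in a) is binomial with mean $\nu\ge\frac12|F_m|\,\mathbb P[\ell(\Theta)\ge z]$.

If $\nu\le2m^3$, the claimed inequality is trivial. Otherwise, by the Chernoff bound, the count is below $\nu/2$ with probability at most $e^{-\nu/8}\le e^{-m^3/4}$. For each record, it suffices to consider the at most $Q^N$ values of $z$ taken by $\ell$. There are thus at most
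$$m^2(V_m|\mathcal Y|Q)^{m^2}=e^{O(m^2\log m)}$$
conditions, and a) fails with probability tending to zero.

By Hoeffding's inequality, b) fails with probability at most $2QV_me^{-2m}$, which also tends to zero. A valid choice therefore exists at every large level. ∎

We call the resulting model the *coded model* of $(p;q_1,\dots,q_Q)$. Its value is
$$D^*=\frac1Q\sum_{k=1}^QD(p\|q_k).\tag{6}$$
Indeed, under the product of uniform distributions on $\mathcal W$, each $\iota_j$ is uniform on $[Q]$, which gives "$\ge$". For "$\le$", take $\beta$ in (1) uniform on $F_m$ and use Lemma 3b). This applies for infinitely many $m$ because $s>0$.

The next lemma is a large-deviation lower bound that does not depend on how often each label is used.

**Lemma 4.** Let $R>0$ and $x\in\mathbb R$, and suppose that $\Lambda(t)\ge N(tx-R)$ for all $t\in[0,1]$. Put $\xi_N=(4B+\log Q)N^{2/3}+1$. Then there is a real $z$ with
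$$\mathbb P[\ell(\Theta)\ge z]\ge e^{-NR-\xi_N}\qquad\text{and}\qquad e^z\,\mathbb P[\ell(\Theta)\ge z]\ge e^{N(x-R)-\xi_N}.$$

*Proof.* Write $\ell(\Theta)=\sum_vX_v$, where $X_v$ collects the $n_v$ terms with label $v$. The $X_v$ are independent and $|X_v|\le Bn_v$.

At most $N^{2/3}$ labels have $n_v>N^{1/3}$. Replace each such $X_v$ by its largest possible value, and call the new sum $\tilde X$. Then
$$\mathbb P[\ell(\Theta)\ge z]\ge Q^{-N^{2/3}}\,\mathbb P[\tilde X\ge z].\tag{7}$$
Also, $\tilde\Lambda(t):=\log\mathbb Ee^{t\tilde X}\ge\Lambda(t)$ for $t\geq0$.

Let $I(t)=t\tilde\Lambda'(t)-\tilde\Lambda(t)$. This function is continuous and $I(0)=0$. Fix the largest $t\in[0,1]$ with $I(t)\le NR$. We claim that
$$\tilde\Lambda'(t)-I(t)\ge N(x-R).\tag{8}$$
If $t=1$, the left side equals $\tilde\Lambda(1)$, and (8) follows from the hypothesis. If $t<1$, then $I(t)=NR$, so $t>0$ and $t\tilde\Lambda'(t)=\tilde\Lambda(t)+NR\ge Ntx$. Again (8) follows.

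Now tilt the law of $\Theta$ by the density $e^{t\tilde X-\tilde\Lambda(t)}$. The summands remain independent. Under the tilted law, $\tilde X$ has mean $\tilde\Lambda'(t)$ and variance at most
$$B^2\sum_{v:\,n_v\le N^{1/3}}n_v^2\le B^2N^{4/3}.$$
Hence $|\tilde X-\tilde\Lambda'(t)|\le2BN^{2/3}$ with tilted probability at least $3/4$. Taking $z=\tilde\Lambda'(t)-2BN^{2/3}$ and undoing the tilt gives
$$\mathbb P[\tilde X\ge z]\ge\tfrac34\exp\big(-I(t)-2BN^{2/3}\big).$$
Combine this with (7), (8) and $I(t)\le NR$. ∎

The following lemma holds record by record, so it applies to every adaptive strategy.

**Lemma 5.** Let $h:\mathbb R\to\mathbb R$ be convex and differentiable with $h(0)=0$, and let $\delta>0$. There are an infinite set $\mathcal N$ of horizons and levels $(m_N)_{N\in\mathcal N}$ with the following property. For every $N\in\mathcal N$ and every record $(w_{1:N},y_{1:N})$ of the coded model, with $\Lambda$ computed from the labels $v_n=w_n(m_N)$,
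$$\Lambda(t)\ge N(h(t)-\delta)\ \text{ for all }t\in[0,1]\quad\Longrightarrow\quad\log Z_N\ge N\,\frac{h(s)-2\delta}{s}.$$
If the prior is regular, $\mathcal N$ can be taken to contain all large $N$.

*Proof.* Put $x=h'(s)$, $R=sx-h(s)+\delta$ and $\gamma=(R+\delta)/s$. The graph of $h$ lies above its tangent at $s$. Thus $h(t)-\delta\ge tx-R$ for all $t$, and taking $t=0$ shows that $R\ge\delta$.

Choose levels $m\to\infty$ along which $m^{-1}\log|F_m|\to s$, and pair each with the horizon $N=\lceil m/\gamma\rceil$. For a regular prior, instead pair every large $N$ with $m=\lfloor\gamma N\rfloor$. In either case $m\le\gamma N$, $m/N\to\gamma$, and
$$\log|F_m|=N(R+\delta)+o(N).$$
After discarding finitely many pairs, we may assume that Lemma 3 applies, that $N\le m^2$, and that
$$|F_m|\,e^{-NR-\xi_N}\ge8m^3.\tag{9}$$

Take $z$ from Lemma 4. By (9), $|F_m|\,\mathbb P[\ell(\Theta)\ge z]\ge 8m^3$. Lemma 3a) then shows that at least $\frac18|F_m|\,\mathbb P[\ell(\Theta)\ge z]$ alternatives in $F_m$ have $L_{j,N}\ge e^z$. Each has prior mass greater than $e^{-m}$. Using Lemma 4 and (9) again,
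$$Z_N\ge\tfrac18\,e^{-m}|F_m|\,e^{N(x-R)-\xi_N}\ge e^{Nx-m}\ge e^{N(x-\gamma)}.$$
Finally, $x-\gamma=(h(s)-2\delta)/s$. ∎

### C. Proof of Theorem 1

Choose a rational $\pi$, slightly larger than the one associated with $D$ in Definition 2, so that $D':=-\mathbb E\log T_\pi$ satisfies
$$D<D'<B\tanh(B/2),\qquad G_s(D',B)\le G_s(D,B)+\delta/2 .$$
Let $r$ be a positive integer for which $\pi r$ is an integer, and let $k\geq2$ be a large integer. Take $\mathcal Y=[k^2]\times[r]$ and let $p$ be uniform.

Define a random distribution $q$ on $\mathcal Y$ as follows. With probability $1/k$, set $q=p$. Otherwise, draw independent uniform subsets $C_1,\dots,C_{k^2}$ of $[r]$, each of size $\pi r$, and set
$$\frac{q(i,i')}{p(i,i')}=\begin{cases}e^{-B}&\text{if } i'\in C_i,\\ \tau_\pi&\text{otherwise.}\end{cases}$$
The finitely many values of $q$ have rational probabilities, so $q$ is uniform on some list $q_1,\dots,q_Q$. Consider the coded model of $(p;q_1,\dots,q_Q)$. It has bound $B$. By (6), $D^*=(1-1/k)D'$, which is at least $D$ for large $k$.

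Fix a horizon, a level and a strategy. Call a label *spoiled* if two observations made under that label have the same first coordinate, and let $N_{\rm sp}$ be the number of spoiled labels.

At most $N/k$ labels are used more than $k$ times. Any other spoiled label becomes spoiled at a time when it has been used fewer than $k$ times before. Under $\mathbb P_0$, $Y_n$ is uniform given the past and $U_n$, so this happens at time $n$ with probability at most $k/k^2$. Therefore $\mathbb E_0N_{\rm sp}\le2N/k$, and
$$\mathbb P_0[N_{\rm sp}\le4N/k]\ge\tfrac12.\tag{10}$$

Let $h(t)=\log\mathbb ET_\pi^t$, which is non-positive on $[0,1]$. Consider the term of (5) for a label that is used $n_v\geq1$ times.

- If the label is spoiled, the event $q=p$ shows that the term is at least $-\log k\ge n_vh(t)-\log k$.
- If it is not spoiled, its observations involve distinct sets $C_i$. Given $q\ne p$, their likelihood ratios are independent copies of $T_\pi$. So the term is at least $n_vh(t)+\log(1-1/k)$.

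On the event in (10), we thus have $\Lambda(t)\ge N(h(t)-\delta_k)$ for all $t\in[0,1]$, where
$$\delta_k=\frac{4\log k}k-\log\Big(1-\frac1k\Big).$$
Lemmas 5 and 1b) now give, for $N\in\mathcal N$,
$$\phi_N^*\ge\big(\tfrac12-\epsilon_N\big)\exp\Big(-N\Big(G_s(D',B)+\frac{2\delta_k}s\Big)\Big).$$
Taking $k$ so large that $2\delta_k/s<\delta/2$ completes the proof. ∎

**Remark 4.** At horizon $N$, this argument uses only level $m_N$. Deleting the higher levels and renormalizing the prior leaves a finite model with $e^{O(N)}$ hypotheses, $D^*\ge D$, and the same lower bound at that horizon. So the loss term in [1, Lemma 7] cannot be replaced by one that vanishes uniformly in the number of hypotheses, even with $B$ and $\mathcal Y$ fixed.

### D. Proof of Theorem 2

Draw the experiments independently from $\alpha^*$. For each $j$, the ratios $p_j^{U_n}(Y_n)/p_0^{U_n}(Y_n)$ are independent under $\mathbb P_0$ and satisfy the conditions of Lemma 2. For $t\in(s,1)$, subadditivity of $z\mapsto z^t$ gives
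$$\mathbb E_0Z_N^t\le\sum_j\rho(j)^t\,\mathbb E_0L_{j,N}^t\le\Sigma_t\,e^{-NtG_t(D,B)}.$$
Declare $0$ if and only if $Z_N\le(\Sigma_t/\epsilon_N)^{1/t}e^{-NG_t(D,B)}$. Markov's inequality gives $\psi_N\le\epsilon_N$, and Lemma 1a) gives the stated bound on $\phi_N^*$.

If $s<1$, use Assumption 2 and let $t\downarrow s$ to obtain $E_-\ge G_s(D,B)$. If $s=1$, this inequality is trivial because $G_1=0$. ∎

### E. Proof of Theorem 3

*1) Part a).* Sub-models of unshattered models are unshattered, so it suffices to treat the model itself. By Lemma 1c), we need only show that $E_-\ge D^*$, and we may assume $D^*>0$. If $s=0$, enlarge $B$ until $D^*<B\tanh(B/2)$ and apply Theorem 2 with $D=D^*$.

Now let the model be unshattered. For $a<b$, the pairs $(\{D_j\le a\},\{D_j\ge b\})$ have no independent subsequence. Apply Fact 1 and diagonalize over rational $a<b$. This shows that every sequence in $\{D_j\}$ has a pointwise convergent subsequence. Since $0\le D_j\le B$, dominated convergence shows that the family is totally bounded in every $L^1(\mu)$.

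Fix $\delta>0$. Fact 2 with $\mu=\alpha^*$ yields experiments $u_1,\dots,u_k$ such that
$$\frac1k\sum_{i=1}^kD_j(u_i)\ge D^*-\delta\qquad\text{for every }j\geq1.$$
Perform each $u_i$ exactly $n=\lfloor N/k\rfloor$ times, and choose the remaining experiments arbitrarily. Declare $0$ if, for each $i$, the empirical distribution of the $i$th group is within $\delta$ of $p_0^{u_i}$ in $\ell_1$ distance.

Then $\psi_N$ is exponentially small, so $\psi_N\le\epsilon_N$ for large $N$. Whenever $0$ is declared,
$$\log L_{j,N}\le-nk(D^*-\delta-B\delta)+kB\qquad\text{for every }j,$$
and $\log Z_N$ obeys the same bound. Apply Lemma 1a) and let $\delta\downarrow0$.

*2) Part b): reduction to three distributions.* Let $\mathcal K$ be the closure of $\{(p_0^u,p_j^u):u\in\mathcal U,\,j\ge1\}$. By continuity, compactness and Assumption 1, all probabilities occurring in $\mathcal K$ are bounded away from zero. For compact $K\subset\mathcal K$, define the closed sets
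$$A_j(K)=\{u:(p_0^u,p_j^u)\in K\}.$$
Call a pair $(K_1,K_2)$ of disjoint compact sets *rich* if $(A_j(K_1),A_j(K_2))_j$ has an independent subsequence. By assumption, the subsets of $\mathcal K$ on which the divergence is at most $a$ and at least $b$ form a rich pair.

We claim that if $(K_1,K_2)$ is rich and $K_1=K'\cup K''$ with $K',K''$ compact, then $(K',K_2)$ or $(K'',K_2)$ is rich. Suppose not, and start from an independent subsequence for $(K_1,K_2)$. Two applications of Fact 1 give a further subsequence that is convergent for both $(K',K_2)$ and $(K'',K_2)$. By independence and compactness of $\mathcal U$, some $u$ lies alternately in $A_j(K_1)$ and $A_j(K_2)$ along this subsequence. That point contradicts one of the two convergences, proving the claim. The same argument splits $K_2$.

Repeated splitting gives nested rich pairs whose diameters tend to zero. They shrink to points $(p,q_1)$ and $(p',q_2)$ of $\mathcal K$. For each rich pair, some $u$ lies in $A_j(K_1)\cap A_{j'}(K_2)$ for some $j\neq j'$. So $K_1$ and $K_2$ contain points with the same first component, and hence $p=p'$. Put
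$$d_1=D(p\|q_1)\le a,\qquad d_2=D(p\|q_2)\ge b,\qquad\bar d=(d_1+d_2)/2 .$$

*3) Part b): embedding a coded model.* Fix $\zeta>0$. Choose a rich pair $(K_1,K_2)$ so small that every $(\tilde p,\tilde q)\in K_i$ satisfies
$$\|\tilde p-p\|_1\le\zeta,\qquad\max_y\Big|\log\frac{\tilde q(y)}{\tilde p(y)}-\log\frac{q_i(y)}{p(y)}\Big|\le\zeta,\qquad|D(\tilde p\|\tilde q)-d_i|\le\zeta.\tag{11}$$
Let $j_1<j_2<\cdots$ be an independent subsequence for this pair.

Take the coded model of $(p;q_1,q_2)$. Say that $u\in\mathcal U$ *matches* $w\in\mathcal W$ if $u\in A_{j_k}(K_{\iota_k(w)})$ for every $k$. By independence and compactness, every $w$ is matched by some $u$. The matching pairs form a closed subset of $\mathcal U\times\mathcal W$, so the set $\mathcal U'$ of experiments that match some $w$ is compact.

Our sub-model consists of $\mathcal U'$ and the alternatives $j_1,j_2,\dots$. By (6), (11) and the second expression in (1), its value satisfies
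$$D^*\ge\bar d-\zeta.\tag{12}$$

*4) Part b): the converse.* Given a record $(u_{1:N},y_{1:N})$ of the sub-model, choose $w_n$ matched by $u_n$. Let $Z_N^{\mathcal W}$ be the value of $Z_N$ in the coded model on the record $(w_{1:N},y_{1:N})$. By (11),
$$\log Z_N\ge\log Z_N^{\mathcal W}-N\zeta.$$

At any level, define
$$\bar\ell=\frac1{2N}\sum_{n=1}^N\log\frac{q_1(y_n)q_2(y_n)}{p(y_n)^2},\qquad\Delta_v=\sum_{n:v_n=v}\log\frac{q_1(y_n)}{q_2(y_n)},\qquad\bar\Delta=\frac1N\sum_v\Delta_v .$$
At most $N$ labels are used. Pad the list of their $\Delta_v$ with zeros to length $N$. Then (5) and Jensen's inequality give
$$\Lambda(t)=Nt\bar\ell+\sum_v\log\cosh\frac{t\Delta_v}2\ \ge\ N\Big(t\bar\ell+\log\cosh\frac{t\bar\Delta}2\Big).\tag{13}$$
The right side depends only on the empirical distribution $\hat p$ of the observations.

By (11) and Chebyshev's inequality for martingales, $\mathbb P_0[\|\hat p-p\|_1\le2\zeta]\to1$, uniformly over strategies in the sub-model. On this event,
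$$|\bar\ell+\bar d|\le2B\zeta,\qquad|\bar\Delta-(d_2-d_1)|\le4B\zeta .$$
Since $\log\cosh$ is $1$-Lipschitz, (13) gives $\Lambda(t)\ge N(h(t)-4B\zeta)$ on $[0,1]$, where
$$h(t)=-t\bar d+\log\cosh\frac{t(d_2-d_1)}2 .$$
Lemma 5, Lemma 1b) and (12) now yield
$$E_-\le-\frac{h(s)}s+\frac{8B\zeta}s+\zeta\le D^*-\frac1s\log\cosh\frac{s(b-a)}2+\Big(2+\frac{8B}s\Big)\zeta .$$
For a regular prior, the same bound holds for $E_+$. Choosing $\zeta$ small completes the proof. ∎

### F. Proof of Theorem 4

Let $p=q_1$ have mean $\eta$ and let $q_2$ have mean $-\eta$, so that $q_2(y)/p(y)=e^{-\lambda y}$. Take the coded model of $(p;q_1,q_2)$. By (6), $D^*=\eta\lambda/2$. Under $\mathbb P_0$, the observations are independent with mean $\eta$, whatever the strategy.

Write $S_n=Y_1+\dots+Y_n$, let $S^{(v)}$ be the sum of the observations with label $v$, and put
$$\chi(t)=\log\frac{1+e^{-t\lambda}}2=-\frac{t\lambda}2+\log\cosh\frac{t\lambda}2 .$$
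The rate claimed in (3) equals $-\eta\chi(s)/s$. Formula (5) becomes
$$\Lambda(t)=-\frac{t\lambda}2S_N+\sum_v\log\cosh\frac{t\lambda S^{(v)}}2.\tag{14}$$
Below, $0<\delta<\eta$, and $\alpha$ is the product of uniform distributions on $\mathcal W$. In the two achievability arguments, we take $t\in(s,1)$ and finally let $t\downarrow s$, or take $t=1$ if $s=1$.

*1) Adaptive converse.* By convexity, $\log\cosh(kx)\ge|k|\log\cosh x$ for every integer $k$. Since $\sum_v|S^{(v)}|\ge S_N$, (14) gives $\Lambda(t)\ge S_N\chi(t)$.

We have $-1\le\chi\le0$ on $[0,1]$, and $S_N\le N(\eta+\delta)$ with probability tending to one. On that event, $\Lambda(t)\ge N(\eta\chi(t)-\delta)$ for all $t\in[0,1]$. Lemmas 5 and 1b), followed by $\delta\downarrow0$, give $E_+\le-\eta\chi(s)/s$.

*2) Adaptive achievability.* Let $W_1,W_2,\dots$ be independent draws from $\alpha$. Use $W_1$ until $S_n$ first reaches $1$, then $W_2$ until it first reaches $2$, and so on. Let $k=\lfloor N(\eta-\delta)\rfloor$, and let $\sigma$ be the first time at which $S_n=k$. The probability $\mathbb P_0[\sigma>N]\le\mathbb P_0[S_N<k]$ is exponentially small.

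The observations in each completed run sum to exactly $1$. Hence, on $\{\sigma\le N\}$,
$$Z_\sigma=\tilde Z:=\sum_j\rho(j)\prod_{i=1}^ke^{-\lambda\mathbf 1\{\iota_j(W_i)=2\}} .$$
Since the words are balanced, $\mathbb E\tilde Z^t\le\Sigma_te^{k\chi(t)}$.

Declare $0$ if $\sigma\le N$ and $\tilde Z^t\le2\Sigma_te^{k\chi(t)}/\epsilon_N$. By Markov's inequality, $\psi_N\le\epsilon_N$ for large $N$. Lemma 1a), applied at $\min(\sigma,N)$, gives $E_-\ge-(\eta-\delta)\chi(t)/t$. Taking limits proves (3).

*3) Open-loop achievability.* Draw all experiments independently from $\alpha$. Under $\mathbb P_0$ they are independent of the observations, so
$$\mathbb E_0[Z_N^t\mid Y_{1:N}]\le\Sigma_t\,e^{-t\lambda S_N/2}\cosh^N(t\lambda/2).$$
Declare $0$ if $S_N\ge N(\eta-\delta)$ and $Z_N^t$ is at most $2/\epsilon_N$ times the right side. As before, $\psi_N\le\epsilon_N$ for large $N$, and Lemma 1a) gives
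$$E_-\ge\frac{(\eta-\delta)\lambda}2-\frac1t\log\cosh\frac{t\lambda}2 .$$
Taking limits shows that the rate in (4) is achievable.

*4) Open-loop converse.* Let $S$ be a sum of $n$ independent signs with mean $\eta=\tanh(\lambda/2)$. We claim that
$$\mathbb E\log\cosh(xS)\ge n\log\cosh x\qquad(0\le x\le\lambda/2).\tag{15}$$
Let $\omega_x$ be the probability measure on $\{-1,1\}^n$ with density $f_x=\cosh(xS)/\cosh^nx$ relative to the uniform measure $\omega_0$. The law of $|S|$ in (15) is its law under $\omega_{\lambda/2}$. Both $f_{\lambda/2}/f_x$ and $\log f_x$ are non-decreasing functions of $|S|$, so their covariance under $\omega_x$ is non-negative. Thus
$$\int\log f_x\,d\omega_{\lambda/2}\ge\int\log f_x\,d\omega_x=D(\omega_x\|\omega_0)\ge0,$$
which is (15).

Now condition on the experiments of an open-loop strategy. By (14) and (15), $\mathbb E_0\Lambda(t)\ge Nh(t)$ on $[0,1]$, where
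$$h(t)=-\frac{t\eta\lambda}2+\log\cosh\frac{t\lambda}2 .$$
Changing one observation changes $\Lambda(t)$ by at most $2\lambda$. Moreover, $\Lambda/N$ and $h$ are both $\lambda$-Lipschitz in $t$. McDiarmid's inequality on a finite grid of values of $t$ therefore shows that $\Lambda(t)\ge N(h(t)-\delta)$ for all $t\in[0,1]$, with probability tending to one uniformly in the experiments.

Lemmas 5 and 1b), followed by $\delta\downarrow0$, give $E_+\le-h(s)/s$. This proves (4). ∎

## V. Discussion on Strategy Design

The two cases of Theorem 3a) use different open-loop strategies. When $s=0$, the strategy of [1], which samples independently from $\alpha^*$, remains optimal once its threshold is adjusted. When the model is unshattered, a finite list of experiments approximates $\alpha^*$ against all alternatives at once, and the test needs no knowledge of the prior.

By (2) and the proof of Theorem 2, independent sampling from $\alpha^*$ also attains the best worst-case guarantee under every prior. That guarantee takes a simple form for weak signals. In the notation of Lemma 2, $\Phi''(z)/\Psi''(z)=t(1-t)z^t$, and both functions vanish with their first derivatives at $1$. Hence $1-\mathbb ET_\pi^t$ lies between $t(1-t)e^{-B}D$ and $t(1-t)e^{B}D$. It follows that
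$$G_s(D,B)/D\to1-s\qquad\text{as }B\to0 .$$
Under the prior $\rho(j)\propto j^{-2}$, for instance, exactly half of the classical rate can be guaranteed in this limit.

In a particular shattered model, open-loop strategies can be strictly suboptimal. In Theorem 4, an experiment whose observations have a large sum in absolute value creates a large spread among the likelihoods of the alternatives. A heavy-tailed prior contains enough alternatives to benefit from this spread. The optimal strategy changes experiment whenever $S_n$ reaches a new maximum, so that every completed run has sum exactly $1$. This multiplies the open-loop loss by $\eta$. At $s=1$, the open-loop rate (4) is the capacity of the binary symmetric channel with crossover probability $(1-\eta)/2$, while the adaptive rate (3) is $\eta\log(1+\eta)$.

## VI. Conclusions

We studied the active Chernoff-Stein problem with countably many alternatives, a compact set of experiments, continuous observation laws on a finite alphabet, and bounded log-likelihood ratios. The max-min formula holds in all sub-models exactly when the prior has tail index zero or the model is unshattered. For tail index $s$, the sharp guarantee over all finite alphabets is a Rényi divergence of order $1-s$. We also computed the adaptive and open-loop rates of a binary model under every regular prior with positive index. We have not determined the sharp guarantee for a prescribed alphabet size, or the rate of a general shattered model.
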